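# Tensor Completion Beyond the Square Deal: Rank Dependence Under General Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A tensor of fixed order $K\ge3$, side $d$, Tucker rank at most $(r,\dots,r)$ and bounded entries is observed at noisy entries drawn independently from an unknown distribution $\pi$. Error is measured in $L_2(\pi)$. For uniform $\pi$, the guarantee of Wei et al. for the spectral $(k,p)$-support norm asks for about $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$ samples. We study a semidefinite program of polynomial size. Let $q=\lfloor K/4\rfloor+1$ and $r\le d^{1/(K+1)}$, fix the noise level and accuracy, and ignore logarithms. Then $r^qd^{K/2}$ samples suffice for every such tensor if $\pi$ has a bounded mixing constant, and for every $\pi$ if the tensor is strongly incoherent. With neither assumption, $\min\{r^{K/2},r^{3q/2}\}d^{K/2}$ samples suffice. We also prove a lower bound against low-degree polynomial tests at the scale $r^{\lceil K/2\rceil/2}d^{K/2}$. For bounded mixing constant, $r$ a power of $d$ and $K\equiv3\pmod 4$, the two bounds match.

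**INDEX TERMS** Tensor completion, Tucker rank, non-uniform sampling, sample complexity, low-degree polynomials.

## I. INTRODUCTION

Tensor completion is the task of predicting the missing entries of an array $\mathcal L^*\in\mathbb R^{d\times\cdots\times d}$ of order $K$. A standard approach for low Tucker rank is the *square deal* [2], which reshapes the tensor into a nearly square matrix. Wei et al. [1] regularize this matrix by the spectral $(k,p)$-support norm. For uniform sampling, $\|\mathcal L^*\|_\infty\le\alpha$ and noise level $\varsigma$, their main theorem bounds the mean squared error from $N$ samples by a multiple of

$$\max\Big\{\varsigma^2,\ \frac{\alpha^2Kw^2\log d}{N}\Big\}.\tag{1}$$

Here $w$ is a Gaussian width. Their bound on $w^2$ has order $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$ for $k=1$, and no smaller order for any $k\le r^{\lfloor K/2\rfloor}$.

The dimension factor $d^{K/2}$ is known to be attainable in several settings (see §II-B). This paper asks how an efficient estimator must depend on the *rank* when the sampling distribution is unknown and need not be uniform. The table summarizes our bounds for $r\le d^{1/(K+1)}$, at fixed noise level and accuracy and without logarithms.

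| | $K=3$ | $K=5$ | $K=6$ | $K=7$ | $K=11$ |
|---|---|---|---|---|---|
| [1], uniform $\pi$ | $rd^2$ | $r^2d^3$ | $r^3d^3$ | $r^3d^4$ | $r^5d^6$ |
| Theorem 1(a), every $\pi$ | $r^{3/2}d^{3/2}$ | $r^{5/2}d^{5/2}$ | $r^3d^3$ | $r^3d^{7/2}$ | $r^{9/2}d^{11/2}$ |
| Theorem 1(b, c), strong incoherence or bounded mixing constant | $rd^{3/2}$ | $r^2d^{5/2}$ | $r^2d^3$ | $r^2d^{7/2}$ | $r^3d^{11/2}$ |
| Theorem 2, low-degree barrier | $rd^{3/2}$ | $r^{3/2}d^{5/2}$ | $r^{3/2}d^3$ | $r^2d^{7/2}$ | $r^3d^{11/2}$ |

For large $K$, the rank exponent falls from about $K/2$ to about $3K/8$ with no extra assumption, and to about $K/4$ with either one. For $K=4$ we obtain no gain in sample size.

The gain comes from the following observation. Fixing slightly fewer than half of the indices gives a slice that lies in a product of two subspaces of dimension at most $r^q$. The projector onto this product has rank up to $r^{2q}$. After its entries are rearranged, it has rank one and nuclear norm at most $r^q$.

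Notation and earlier work are collected in §II. The estimator is defined in §III and computed in §IV. Its error is bounded in §V, the lower bound is proved in §VI, and §VII concludes.

## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

Throughout, $K\ge3$, $d\ge2$, $1\le r\le d$, $D=d^K$ and $q=\lfloor K/4\rfloor+1$. Thus $(K+1)/4\le q\le K/2$. The symbol $\lesssim$ hides constants depending only on $K$ and on the noise constant $K_0$ below. The $\epsilon_i$ are independent uniform signs, and $\|f\|_\nu$ is the $L_2(\nu)$ norm. For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product. We write $\|M\|_{\max}\le\gamma$ if $M_{ij}=\langle u_i,v_j\rangle$ for vectors with $\|u_i\|_2\le\gamma$ and $\|v_j\|_2\le1$.

For $A\subseteq[K]$, put $n_A=d^{|A|}$ and $\rho_A=r^{|A|}$. Let $L_{[A]}$ be the reshaping of $\mathcal L$ whose rows are indexed by the modes in $A$. If all mode ranks are at most $r$, then $\operatorname{rank}L_{[A]}\le\rho_A$.

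A *split* is a partition $(A,B,C)$ of $[K]$, with empty parts allowed. It turns $\mathcal L$ into a three-way array $\mathcal L(a,b,c)$. We fix a *main split* with $|A|=|B|=q$, and put $\rho=r^q$.

We use five known results.

**Fact 1** [17]. For a space of real functions on a finite set, of dimension at most $p$, there is a probability measure $\nu$ with $\|f\|_\infty^2\le p\|f\|_\nu^2$ on that space.

**Fact 2** [3]. For any $N$ positions $\omega_i$ in a $p_1\times p_2$ matrix,
$$\mathbb E\sup_{\|M\|_{\max}\le1}\sum_i\epsilon_iM(\omega_i)\le12\sqrt{N(p_1+p_2)}.$$

**Fact 3** [18, Th. 4.1.1]. For $p_1\times p_2$ matrices $M_i$, we have $\mathbb E\|\sum_i\epsilon_iM_i\|\le\sigma\sqrt{2\log(p_1+p_2)}$. Here $\sigma$ is the larger of the spectral norms of their horizontal and vertical concatenations.

**Fact 4** [19, Th. 8.11]. If $\epsilon'$ is an independent copy of $\epsilon$, then
$$\mathbb E\Big\|\sum_{i\ne j}\epsilon_i\epsilon_jM_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i\ne j}\epsilon_i\epsilon_j'M_{ij}\Big\|.$$

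**Fact 5** [20, Th. 1, for squared loss]. Let $N\ge3$, $\Gamma\ge1$ and $t\ge1$. Let $\mathbb K$ be a symmetric class of $[-1,1]$-valued functions with $\mathbb E\sup_{f\in\mathbb K}\sum_i\epsilon_if(\omega_i)\le\sqrt{N\Gamma}$ for all $\omega_1,\dots,\omega_N$. Fix $f^*\in\mathbb K$, and let $\pi_N$ be the empirical measure of $N$ independent draws from $\pi$. With probability at least $1-e^{-t}$, every $f\in\mathbb K$ satisfies
$$\|f-f^*\|_\pi^2\lesssim\|f-f^*\|_{\pi_N}^2+\frac{\Gamma\log^3N+t}{N}.$$

### B. RELATED WORK

#### 1) MATRIX METHODS

Foygel and Srebro [4] combine Facts 2 and 5 to analyze max-norm matrix completion. Their argument works for every $\pi$. Applied to the square reshaping, it needs $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$ samples. We pass from a width bound to an error bound in the same way.

#### 2) UNIFORM SAMPLING

Barak and Moitra [5] reach $d^{3/2}$ for third-order tensors by a sum-of-squares relaxation. Foster and Risteski [8] obtain excess risk $\tilde O(r^2d^{3/2}/N)$ against orthogonally decomposable tensors of rank $r$. For symmetric tensors, Montanari and Sun [6] need about $Rd^{K/2}$ noiseless entries under spectral conditions, where $R$ is the rank of the square reshaping. Xia, Yuan and Zhang [7] attain nearly minimax error for well-conditioned incoherent tensors from $\tilde O(r^{(K-1)/2}d^{K/2}+r^{K-1}d)$ samples.

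#### 3) OTHER SAMPLING SCHEMES

Max-type tensor norms give sample sizes nearly linear in $d$ for non-uniform and expander designs [9], [10], but no polynomial-time algorithm is known for those estimators. A specially designed scheme can make the problem easier [11].

Refutation of semirandom XOR formulas [12], [13] treats rank-one sign tensors on arbitrary sets of about $d^{K/2}$ entries. From [5], [12] and [13] we take the Cauchy–Schwarz step, the separation of heavily sampled fibers, and normalization by degrees. Iterating Fact 3 goes back to [14]; see also [15]. Our contribution is the dependence on Tucker rank, in both the upper and the lower bounds.

## III. PROBLEM FORMULATION

### A. THE OBSERVATION MODEL

The tensor $\mathcal L^*$ has all mode ranks at most $r$, and $\|\mathcal L^*\|_\infty\le\alpha$. We observe positions $\omega_i\in[d]^K$ and values

$$y_i=\mathcal L^*(\omega_i)+\varsigma\xi_i,\qquad i\in[N].\tag{2}$$

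**Assumption 1 (Arbitrary Sampling).** The $\omega_i$ are i.i.d. from an unknown distribution $\pi$, which may depend on $\mathcal L^*$.

**Assumption 2 (Sub-Gaussian Noise).** The $\xi_i$ are i.i.d., independent of the positions, centered and of unit variance. They satisfy $\mathbb E\exp(K_0\xi_i^2)\le e$ for some $K_0>0$.

The loss is $\|\hat{\mathcal L}-\mathcal L^*\|_\pi^2$. For uniform $\pi$ this is $\|\hat{\mathcal L}-\mathcal L^*\|_F^2/D$, as in [1].

One part of our theorem uses the following condition of Candès and Tao [16].

**Definition 1 (Strong Incoherence).** Let $1\le\mu\le\sqrt r$. A tensor is *$\mu$-strongly incoherent* if, for each $k$, its mode-$k$ fibers lie in the range of an orthogonal projector $\Pi_k$ with
$$|d\,\Pi_k(i,i')-r\mathbf 1(i=i')|\le\mu\sqrt r\quad\text{for all }i,i'.$$

Uniformly random $r$-dimensional subspaces satisfy this inequality with $\mu=O(\log d)$, with high probability [16].

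### B. THE PROPOSED ESTIMATOR

Fix a split. A matrix $G$, indexed by pairs $(a,b)$, is a *kernel* for $\mathcal L$ if there are vectors $z_{ab}$ and $w_c$ such that

$$\mathcal L(a,b,c)=\langle z_{ab},w_c\rangle,\qquad\|w_c\|_2\le1,\qquad G_{(a,b),(a',b')}=\langle z_{ab},z_{a'b'}\rangle.\tag{3}$$

Its partial transpose and its realignment are defined by
$$G^{\rm pt}_{(a,b'),(a',b)}=G^{\rm re}_{(a,a'),(b,b')}=G_{(a,b),(a',b')}.$$
The matrix $G^{\rm pt}$ is symmetric.

For a set $\mathbb S$ of nonnegative arrays, let $\mathbb F(\mathbb S,\gamma)$ consist of the matrices $PQ^\top$ such that the array of squared row norms of $P$ lies in $\mathbb S$ and $\|Q\|_F^2\le\gamma$.

Let $n=d^q$ and $1\le\mu\le\sqrt r$. Define $\mathbb S_\mu$ as the set of positive semidefinite matrices $S$, indexed by $[d]^q$, such that:

- all entries lie in $[0,\rho]$, and all row sums are at most $n$;
- $S_{aa'}\le\mu^{2q}$ whenever $a$ and $a'$ differ in every coordinate.

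The second condition is redundant when $\mu=\sqrt r$.

Let $\mathbb K_\mu$ be the set of tensors that satisfy three constraints.

- **(C1)** $\|\mathcal L\|_\infty\le1$, and $\|L_{[A]}\|_{\max}\le\sqrt{2\rho_A}$ for all $A\subseteq[K]$.
- **(C2)** For each split, $\mathcal L$ has a kernel with diagonal at most $2\rho_C$ and with $G^{\rm pt}\in\mathbb F([0,1]^{n_An_B},64r^Kn_An_B)$.
- **(C3)** For the main split, $\mathcal L$ has a kernel with diagonal at most $4^q\rho^2$ such that $G^{\rm re}$ and its transpose lie in $\mathbb F(\mathbb S_\mu,16^q\rho^2n^2)$.

The kernels in different constraints may differ. The set $\mathbb K_\mu$ is symmetric. Our estimator $\hat{\mathcal L}$ is any feasible point whose objective is within $\alpha^2/N$ of

$$\min_{\mathcal L\in\alpha\mathbb K_\mu}\ \frac1N\sum_{i=1}^N\big(y_i-\mathcal L(\omega_i)\big)^2.\tag{4}$$

It uses $r$, $\alpha$ and $\mu$, but neither $\pi$ nor $\varsigma$.

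**Lemma 1.** Suppose $\mathcal L$ has mode ranks at most $r$ and $\|\mathcal L\|_\infty\le1$. Then $\mathcal L\in\mathbb K_{\sqrt r}$. If $\mathcal L$ is also $\mu$-strongly incoherent, then $\mathcal L\in\mathbb K_\mu$.

*Proof.* Consider a function space of dimension at most $p$ and a probability measure $\sigma$. Average $\sigma$ with the measure from Fact 1 to obtain $\nu\ge\sigma/2$. The vector $u_x$ of values at $x$ of an $L_2(\nu)$-orthonormal basis then satisfies
$$\|u_x\|_2^2=\sup_f\frac{f(x)^2}{\|f\|_\nu^2}\le2p.$$

Fix a split, and let $\mathcal U,\mathcal V$ be the column spaces of $L_{[A]},L_{[B]}$. Apply this construction with $\sigma$ uniform, obtaining $(\nu_A,u_a)$ and $(\nu_B,v_b)$. Every column of $L_{[A]}$ has $L_2(\nu_A)$ norm at most one. Expanding the columns in the basis gives (C1).

For (C2), apply the construction to the span of the slices $\mathcal L(\cdot,\cdot,c)$, with $\sigma=\nu_A\otimes\nu_B$. This span has dimension at most $\rho_C$. We obtain (3) with
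$$\|z_{ab}\|_2^2\le2\rho_C,\qquad\Sigma:=\mathbb E_\sigma\, z_{ab}z_{ab}^\top\preceq2I.$$
Each coordinate of $z$ lies in $\mathcal U\otimes\mathcal V$. For fixed $(a',b)$, the function $(a,b')\mapsto\langle z_{ab},z_{a'b'}\rangle$ therefore lies in $\mathcal U\otimes\mathcal V$ too. Write it as $\langle u_a\otimes v_{b'},\theta_{a'b}\rangle$. By Parseval's identity and $\sigma\ge1/(4n_An_B)$,
$$\sum_{a',b}\|\theta_{a'b}\|_2^2\le4n_An_B\,\mathbb E_{\sigma\otimes\sigma}\langle z_{ab},z_{a'b'}\rangle^2=4n_An_B\|\Sigma\|_F^2\le16n_An_B\rho_C.$$
Since $\|u_a\otimes v_{b'}\|_2^2\le4\rho_A\rho_B$, rescaling the two factors gives (C2).

For (C3), take the main split and $z_{ab}=u_a\otimes v_b$. Let $w_c$ be the coefficient vector of the $c$-th slice. Then (3) holds, and
$$G^{\rm re}=\operatorname{vec}(H_A)\operatorname{vec}(H_B)^\top,$$
where $H_A,H_B$ are the Gram matrices of the $u_a$ and the $v_b$.

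In the strongly incoherent case, use instead the rows of $\sqrt n\bigotimes_{k\in A}\Pi_k$ as the $u_a$. Choose the $v_b$ in the same way, and take $w_c=\operatorname{vec}\mathcal L(\cdot,\cdot,c)/n$.

In both cases $H_A(a,a)\le2^q\rho$ and $0\preceq H_A\preceq2nI$. So $H_A\circ H_A$ is positive semidefinite, has entries at most $4^q\rho^2$, and has row sums $(H_A^2)_{aa}\le4^q\rho n$. In the strongly incoherent case, also $H_A(a,a')^2\le\mu^{2q}\rho$ when $a,a'$ differ in every coordinate.

Hence $H_A\circ H_A/(4^q\rho)$ lies in $\mathbb S_{\sqrt r}$ in the first case and in $\mathbb S_\mu$ in the second. Moreover $\|H_A\|_F^2\le4^q\rho n^2$. The same holds for $H_B$, which gives (C3). □

## IV. OPTIMIZATION ALGORITHM

The condition $M\in\mathbb F(\mathbb S,\gamma)$ is equivalent to the existence of $X,Y$ with
$$\begin{pmatrix}X&M\\M^\top&Y\end{pmatrix}\succeq0,\qquad\operatorname{diag}X\in\mathbb S,\qquad\operatorname{tr}Y\le\gamma.$$
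Condition (3) and the max-norm constraints have the same kind of Gram matrix description. There are $3^K\le D^2$ splits. Thus (4) minimizes a convex quadratic under semidefinite constraints of total size polynomial in $D$.

All variables are polynomially bounded. For a strictly feasible point, take $\mathcal L=0$, all kernels equal to $I/(8D)$, and all other blocks diagonal. Use the array $(\mathbf 1\mathbf 1^\top+I)/4$ for $\operatorname{diag}X$ in (C3), and $I/2$ for the remaining blocks. Every constraint then has inverse-polynomial slack. The ellipsoid method therefore computes $\hat{\mathcal L}$ in time polynomial in $D$ and the input length.

## V. STATISTICAL PERFORMANCE OF THE PROPOSED ESTIMATOR

The Gaussian width of [1] is replaced here by a quantity that depends on the sampled positions.

**Definition 2 (Rademacher Width).** For fixed positions and $I\subseteq[N]$, let
$$\mathfrak R(I)=\mathbb E_\epsilon\sup_{\mathcal L\in\mathbb K_\mu}\sum_{i\in I}\epsilon_i\mathcal L(\omega_i).$$

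This is subadditive over disjoint sets $I$.

**Definition 3 (Mixing Constant).** In the main split, draw $(a,b,c)\sim\pi$. Let $p_c$ be the conditional law of $a$ given $c$, and put
$$\kappa_A=\max_{S\in\mathbb S_{\sqrt r}}\sum_c\pi(c)\,p_c^\top Sp_c.$$
Define $\kappa_B$ in the same way from $b$, and let $\kappa(\pi)=\max\{\kappa_A,\kappa_B\}$.

The constraints on $S$ give three immediate bounds.

- Always $1\le\kappa(\pi)\le r^q$.
- If the marginals on $(a,c)$ and $(b,c)$ are at most $\beta$ times uniform, the row-sum constraint gives $\kappa(\pi)\le\beta$. Uniform sampling has $\kappa=1$.
- We have $0\preceq S/n\preceq I$ and $\operatorname{tr}(S/n)\le\rho$. So $\kappa_A$ is at most the sum of the $\rho$ largest squared singular values of the matrix with entries $\pi(a,c)\sqrt{n/\pi(c)}$. This sum is the squared dual of the spectral $(\rho,2)$-support norm.

Bounded $\kappa$ also allows very sparse supports, as §VI shows. With $\Lambda=\log(2Nd)$, define

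$$\begin{aligned}\Gamma_1&=\min\{r^{K/2},r^{3q/2}\}\,d^{K/2}\Lambda+r^{2q}d^{K-2q},\\ \Gamma_2&=(\mu r)^q\,d^{K/2}\Lambda,\\ \Gamma_3&=\sqrt{\kappa(\pi)}\;r^q\,d^{K/2}\Lambda+r^{2q}d^{K-2q}.\end{aligned}\tag{5}$$

Since $K-2q\le(K-1)/2$, the term $r^{2q}d^{K-2q}$ is at most $r^qd^{K/2}$ whenever $r^{2q}\le d$.

**Lemma 2 (Bound of the Width).**

(a) For all positions, $\mathfrak R([N])\lesssim\sqrt{N\Gamma_1}$.

(b) If $r^{K+1}\le d$, then for all positions $\mathfrak R([N])\lesssim\sqrt{N\Gamma_2}$.

(c) Under Assumption 1, $\mathbb E\,\mathfrak R([N])\lesssim\sqrt{N\Gamma_3}$.

The proof rests on two further lemmas, which need some notation. Fix a split and write $\omega_i=(a_i,b_i,c_i)$. Suppose the $c_i$ with $i\in I$ take at most $m$ values. Put
$$n=\sqrt{n_An_B},\qquad Z=N^2/m,\qquad\tau=N/(n\sqrt m).$$
For the main split, this agrees with $n=d^q$.

For each $c$, cut the indices $i\in I$ with $c_i=c$, in their natural order, into *groups* of size $\lceil N/m\rceil$. The last group may be smaller. There are at most $2m$ groups in all, and $c(g)$ denotes the common value of $c_i$ in group $g$. Let $\mathcal P$ be the set of ordered pairs of distinct indices in a common group. Then $|\mathcal P|\le Z$.

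Give each $(i,j)\in\mathcal P$ a row label $\phi(i,j)$ and a column label $\psi(i,j)$:

- for the partial transpose, $\phi=(a_i,b_j)$ and $\psi=(a_j,b_i)$;
- for the realignment, used only in the main split, $\phi=(a_i,a_j)$ and $\psi=(b_i,b_j)$.

Each label has $n^2$ possible values. Define
$$\Delta_1(x)=\tau^2+|\phi^{-1}(x)|,\qquad\Delta_2(x)=\tau^2+|\psi^{-1}(x)|.$$
Both arrays have total sum at most $2Z$.

**Lemma 3.** Fix one of the two rearrangements. Suppose every $\mathcal L\in\mathbb K_\mu$ has a kernel with diagonal at most $\gamma_0$ whose rearrangement $M$ satisfies $M,M^\top\in\mathbb F(\mathbb S,\gamma)$. Let
$$h=Z^{-1}\max_{l=1,2}\ \sup_{S\in\mathbb S}\langle\Delta_l,S\rangle.$$
Then
$$\frac{\mathfrak R(I)^2}{N}\lesssim\rho_A(n_A+n\sqrt m)+\rho_B(n_B+n\sqrt m)+\gamma_0m+\Lambda\sqrt{m\gamma h}.\tag{6}$$

*Proof.* Consider the indices whose value $(b_i,c_i)$ occurs more than $\tau$ times in $I$. They occupy at most $N/\tau=n\sqrt m$ columns of $L_{[A]}$. By (C1) and Fact 2, they contribute the first term of (6). The remaining indices whose value $(a_i,c_i)$ occurs more than $\tau$ times contribute the second term in the same way.

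Let $I_0$ be the set of indices left over, and let $\mathcal P_0=\mathcal P\cap I_0^2$. By (3) and Cauchy–Schwarz over the groups,
$$\Big(\sum_{i\in I_0}\epsilon_i\mathcal L(\omega_i)\Big)^2\le2m\sum_g\Big\|\sum_{i\in g\cap I_0}\epsilon_iz_{a_ib_i}\Big\|_2^2\le2m\big(\gamma_0N+\langle W,M\rangle\big),\tag{7}$$
where
$$W=\sum_{(i,j)\in\mathcal P_0}\epsilon_i\epsilon_j\,e_{\phi(i,j)}e_{\psi(i,j)}^\top.$$

Write $W=W_1+W_2$, where $W_1$ collects the pairs with $\Delta_1(\phi)\ge\Delta_2(\psi)$. Regard the $\Delta_l$ as diagonal matrices. For the factorization $M=PQ^\top$,
$$\langle W_1,M\rangle\le\|\Delta_1^{-1/2}W_1\|\,\|\Delta_1^{1/2}P\|_F\|Q\|_F\le\|\Delta_1^{-1/2}W_1\|\sqrt{Zh\gamma}.$$
The factorization of $M^\top$ likewise gives $\langle W_2,M\rangle\le\|W_2\Delta_2^{-1/2}\|\sqrt{Zh\gamma}$. Neither spectral norm depends on $\mathcal L$. By (7), it suffices to show that each has expectation $\lesssim\Lambda$.

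Each of the two normalized matrices has the form
$$\sum_{\mathcal P_0}\epsilon_i\epsilon_j\beta_{ij}\,e_{\phi(i,j)}e_{\psi(i,j)}^\top,\qquad0\le\beta_{ij}\le\max\{\Delta_1(\phi),\Delta_2(\psi)\}^{-1/2}\le1/\tau.$$
Apply Fact 4, then Fact 3 in $\epsilon$, then Fact 3 in $\epsilon'$ to each concatenation. The expected norm is at most $16\log(2ND)$ times the largest norm of four deterministic matrices. These matrices place $\beta_{ij}$ at the following (row ; column) positions:
$$(\phi\,;\,i,j,\psi),\qquad(i,j,\phi\,;\,\psi),\qquad(i,\phi\,;\,j,\psi),\qquad(j,\phi\,;\,i,\psi).$$

In the first matrix, the rows have disjoint supports, and row $x$ has squared norm at most $|\phi^{-1}(x)|/\Delta_1(x)\le1$. The columns of the second matrix have the same property.

For the other two, fix one member of a pair and one label. This determines either $(a,c)$ or $(b,c)$ for the other member, which leaves at most $\tau$ choices in $I_0$. Every row and column thus has at most $\tau$ nonzero entries, each at most $1/\tau$. So all four norms are at most one. □

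**Lemma 4.** Take the main split and Assumption 1. Partition $[N]$ into groups with constant $c_i$, by any rule that depends only on $c_1,\dots,c_N$. Put $x_g=\sum_{i\in g}e_{a_i}$ and $V=\sum_g|g|^2$. With suprema over $S\in\mathbb S_{\sqrt r}$,
$$\mathbb E\Big[\sup_S\sum_gx_g^\top Sx_g\ \Big|\ c_1,\dots,c_N\Big]\le2\sup_S\sum_g|g|^2p_{c(g)}^\top Sp_{c(g)}+8\rho N+3n\sqrt{\rho V}.$$

*Proof.* Let $\zeta_i=e_{a_i}-p_{c_i}$. Conditionally on the $c_i$, these vectors are independent and centered, with $\mathbb E\|\zeta_i\|_2^2\le1$ and $\|\zeta_i\|_1\le2$. Let $T$ be the sum of $\zeta_i\zeta_j^\top$ over ordered pairs of distinct indices in a common group. Since $S\succeq0$,
$$\sum_gx_g^\top Sx_g\le2\sum_g|g|^2p_{c(g)}^\top Sp_{c(g)}+2\sum_i\zeta_i^\top S\zeta_i+2\langle S,T\rangle.$$
We have $\zeta_i^\top S\zeta_i\le4\rho$ and $\|S\|_F^2\le\rho n^2$. Terms of $T$ from different unordered pairs are uncorrelated, so $\mathbb E\|T\|_F^2\le2V$. Cauchy–Schwarz completes the proof. □

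*Proof of Lemma 2.* For any split, apply Lemma 3 with (C2). Here $h\le2$, so
$$\frac{\mathfrak R(I)^2}{N}\lesssim\rho_An_A+\rho_Bn_B+\rho_Cm+\big(\rho_A+\rho_B+\Lambda r^{K/2}\big)n\sqrt m.\tag{8}$$
For the main split, apply Lemma 3 with (C3) and $m=m_0:=d^{K-2q}$. This gives
$$\frac{\mathfrak R(I)^2}{N}\lesssim\Lambda\sqrt{1+h}\;\rho\,d^{K/2}+\rho^2m_0.\tag{9}$$

(a) In (8), take $|A|=|B|=\lfloor K/2\rfloor$ and $m=n_C$. The right side is $\lesssim\Lambda(rd)^{K/2}$. In (9), the entry bound on $S$ gives $h\le2\rho$. Take the smaller of the two estimates.

(b) Let $(A,B,C)$ be the main split. For $k\in A\cup B$, call $i$ *$k$-crowded* if more than $N/(\rho m_0)$ of the positions agree with $\omega_i$ on $C\cup\{k\}$. Assign every crowded index to one such $k$.

The positions assigned to $k$ take at most $\rho m_0$ values on $C\cup\{k\}$. Move $k$ into $C$ and apply (8) with $m=\rho m_0$. Then $n\sqrt m=\sqrt{D\rho/d}\le\sqrt D$. Since $r^{K+1}\le d$,
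$$r^{K/2}\sqrt{D\rho/d}\le\sqrt{\rho D},\qquad r^{K-2q+1}\rho m_0\le r^{(K+1)/2}\rho\,d^{(K-1)/2}\le\rho\sqrt D.$$
Each of these $2q$ sets therefore has squared width $\lesssim N\Lambda\rho\sqrt D$.

Apply (9) to the remaining indices. At most $qZ/\rho$ of their pairs agree in some coordinate of $A$. Hence, for $S\in\mathbb S_\mu$,
$$\langle\Delta_1,S\rangle\le\tau^2n^2+\mu^{2q}Z+\rho\cdot qZ/\rho.$$
The same holds for $\Delta_2$, so $h\le1+\mu^{2q}+q$. Finally, $\rho^2m_0\le\rho\sqrt D$. Subadditivity of the width proves (b).

(c) We may assume $N\ge\max\{\rho^2m_0,\rho d^{K/2}\}$, since otherwise the bound $\mathfrak R\le N$ suffices. Then $|g|\le2N/m_0$, $V\le2Z$ and $Z\ge\rho^2n^2$. Also
$$\langle\Delta_1,S\rangle\le Z+\sum_gx_g^\top Sx_g.$$
Let $N_c$ count the indices with $c_i=c$. Then
$$\mathbb E\sup_S\sum_cN_c\,p_c^\top Sp_c\le N\kappa+\rho\sum_c\mathbb E|N_c-N\pi(c)|\le N\kappa+\rho\sqrt{Nm_0}\le2N\kappa.$$
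Lemma 4 now gives $\mathbb E\sup_S\langle\Delta_1,S\rangle\le(8\kappa+14)Z$, and the same holds for $\Delta_2$. Thus $\mathbb Eh\lesssim\kappa$. Equation (9) and Jensen's inequality prove (c). □

We can now state the main result.

**Theorem 1.** Let $\mathcal L^*$ have mode ranks at most $r$ and satisfy $\|\mathcal L^*\|_\infty\le\alpha$. Suppose Assumptions 1 and 2 hold, $N\ge3$ and $t\ge1$. For the polynomial-time estimator (4), each of the following holds with probability at least $1-2e^{-t}$.

(a) With $\mu=\sqrt r$,
$$\|\hat{\mathcal L}-\mathcal L^*\|_\pi^2\lesssim\alpha\varsigma\sqrt{\frac{\Gamma_1+t}{N}}+\alpha^2\,\frac{\Gamma_1\log^3N+t}{N}.\tag{10}$$

(b) If $\mathcal L^*$ is $\mu$-strongly incoherent and $r^{K+1}\le d$, then (10) holds with $\Gamma_2$ in place of $\Gamma_1$.

(c) With $\mu=\sqrt r$,
$$\|\hat{\mathcal L}-\mathcal L^*\|_\pi^2\lesssim\alpha(\alpha+\varsigma)\sqrt{\frac{\Gamma_3+t}{N}}.\tag{11}$$

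*Proof.* Rescale so that $\alpha=1$. Let $\Gamma$ be $\Gamma_1$, $\Gamma_2$ or $\Gamma_3$ according to the case. By Lemma 1, $\mathcal L^*$ is feasible. Comparing objective values gives
$$\|\hat{\mathcal L}-\mathcal L^*\|_{\pi_N}^2\le\frac{2\varsigma U+1}{N},\qquad U=\sup_{\mathcal L\in\mathbb K_\mu}\sum_i\xi_i(\mathcal L-\mathcal L^*)(\omega_i).\tag{12}$$

The sets $I_v=\{i:|\xi_i|>v\}$ are independent of the positions. Symmetrize, write $|\xi_i|=\int_0^\infty\mathbf 1(i\in I_v)\,dv$, and apply Lemma 2 with sample size $|I_v|$. This gives
$$\mathbb EU\le2\int_0^\infty\mathbb E\,\mathfrak R(I_v)\,dv\lesssim\sqrt{N\Gamma}\int_0^\infty\sqrt{\mathbb P(|\xi_1|>v)}\,dv\lesssim\sqrt{N\Gamma}.$$

Reveal the pairs $(\omega_i,\xi_i)$ one at a time. The $i$-th martingale difference of $U$ is at most $2|\xi_i|+2\mathbb E|\xi_1|$ in absolute value, so it is conditionally sub-Gaussian. Hence $U\lesssim\sqrt{N(\Gamma+t)}$ with probability at least $1-e^{-t}$.

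In cases (a) and (b), the width bound holds for all positions. Fact 5 and (12) then give the result.

In case (c), use symmetrization, the contraction principle and the bounded differences inequality. With Lemma 2(c), they show that
$$\sup_{\mathcal L\in\mathbb K_\mu}\big(\|\mathcal L-\mathcal L^*\|_\pi^2-\|\mathcal L-\mathcal L^*\|_{\pi_N}^2\big)\lesssim\sqrt{(\Gamma+t)/N}$$
with probability at least $1-e^{-t}$. Adding (12) gives (11). □

**Remark 1 (Sample Complexity).** For $\varsigma\lesssim\alpha$, an error of any fixed fraction of $\alpha^2$ is reached with $O(\Gamma_3)$ samples. The estimator adapts to $\kappa(\pi)$ without knowing it. Parts (a) and (c) assume no incoherence, eigengap or condition number.

**Remark 2 (Comparison with [1]).** The right side of (10) is $\lesssim\varsigma^2+\alpha^2(\Gamma_1\log^3N+t)/N$, and
$$\Gamma_1\lesssim\Lambda(rd)^{K/2}\le\Lambda r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}.$$
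Up to logarithms, part (a) therefore recovers the explicit bound of [1] for all $K\ge3$ and $r\le d$, and for every $\pi$. Unlike (1), our bounds tend to zero at a fixed noise level.

**Remark 3 (Limitations).** The noise term decays like $N^{-1/2}$, whereas [7] and [8] obtain $N^{-1}$ under their stronger hypotheses. We claim neither exact recovery nor optimality for exactly uniform sampling.

## VI. A LOW-DEGREE LOWER BOUND

We use the low-degree framework surveyed in [21]. Consider model (2) with two laws for $\mathcal L^*$.

- Under $\mathbb P_0$, the entries are independent and uniform on $\{\pm\alpha\}$.
- Under $\mathbb P_1$,
$$\mathcal L^*(i_1,\dots,i_K)=\alpha\,\mathcal C\big(\chi_1(i_1),\dots,\chi_K(i_K)\big)\prod_{k=1}^K\sigma_k(i_k).$$
The colors $\chi_k(i)\in[r]$, the signs $\sigma_k(i)$ and the entries of $\mathcal C\in\{\pm1\}^{r\times\cdots\times r}$ are independent and uniform. This tensor has all mode ranks at most $r$.

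**Theorem 2.** Let $s=\lceil K/2\rceil$, $r^s\le d$, $\ell\ge2$ and $0<\delta\le1/32$. Let $N_0$ be a positive integer with
$$N_0\le\delta\,\ell^{-K}r^{s/2}d^{K/2}.$$
There is a set $\Omega\subseteq[d]^K$ with $N_0/2\le|\Omega|\le N_0$ whose uniform distribution $\pi$ has the following property. For every $N$, and every statistic $f(\omega,y)$ that is a polynomial of degree at most $\ell$ in $y$,
$$|\mathbb E_1f-\mathbb E_0f|\le4\delta\sqrt{\operatorname{Var}_0f}.\tag{13}$$
If also $N_0\ge r^{q/2}d^{K/2}$, then $\Omega$ can be chosen so that $\kappa(\pi)\le1100$ as well.

*Proof.* Take $\alpha=1$.

*Step 1: the design.* Draw $N_0$ independent uniform points of $[d]^K$. Delete every point at Hamming distance less than $s$ from another. We have $N_0\le\delta2^{-K}d^{(K+1)/2}$ and $K-s+1\ge(K+1)/2$. So each point is deleted with probability at most $N_02^Kd^{-(K-s+1)}\le1/32$. With probability at least $7/8$, at most $N_0/4$ points are deleted.

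Next, in the main split, delete the points of each value $c$ that has fewer than $N_0/(4m_0)$ points left. This removes at most $N_0/4$ more points. Let $\Omega$ be the remaining set.

*Step 2: reduction to a count.* The function $\mathbb E[f\mid\mathcal L^*]$ is a polynomial of degree at most $\ell$ in the entries on $\Omega$. Its variance under $\mathbb P_0$ is at most $\operatorname{Var}_0f$. Expand it in multilinear monomials and apply Cauchy–Schwarz. Then (13) follows from
$$\Xi:=\sum_{F\subseteq\Omega,\ 1\le|F|\le\ell}\Big(\mathbb E_1\prod_{\omega\in F}\mathcal L^*(\omega)\Big)^2\le16\delta^2.\tag{14}$$

Averaging over the signs $\sigma_k$ shows that $F$ contributes only if it uses each index of each mode an even number of times. In particular, $|F|=2j$ for some $j$. For such $F$, the inner expectation is the probability that every color vector occurs an even number of times in $F$.

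That event requires a perfect matching $\mathfrak m$ of $F$ in which matched points have equal color vectors. Let $p(F,\mathfrak m)$ be the probability that a given matching has this property. The term of $F$ in (14) is then at most
$$(2j-1)!!\sum_{\mathfrak m}p(F,\mathfrak m)^2.$$

*Step 3: the count.* In mode $k$, the matching defines a multigraph with $j$ edges on the indices used by $F$. All its degrees are even. Let $t_k$ be the number of edges that are not loops. Let $v_k$ be the number of vertices they meet, and $v_k'$ the number of other vertices. Then
$$v_k\le t_k,\qquad v_k'\le j-t_k.$$
The non-loop edges form at most $v_k/2$ components, and the color must be constant on each. Thus $p(F,\mathfrak m)^2\le\prod_kr^{-v_k}$.

Only sets with pairwise distances at least $s$ can lie in $\Omega$, and for them $\sum_kt_k\ge sj$. Since $r\le d$,
$$\prod_kd^{v_k+v_k'}r^{-v_k}\le\prod_k(d/r)^{t_k}d^{j-t_k}\le d^{Kj}r^{-sj}.\tag{15}$$

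Each pair $(F,\mathfrak m)$ corresponds to $2^jj!$ orderings of $F$ in which the matching is $\{1,2\},\{3,4\},\dots$, and $2^jj!\ge(2j-1)!!$. In each mode, such an ordering uses at most $j$ indices, so it has one of at most $j^{2j}$ equality patterns. The patterns determine $t_k$, $v_k$ and $v_k'$. They are realized by at most $\prod_kd^{v_k+v_k'}$ sequences.

Finally, $\mathbb P(F\subseteq\Omega)\le(N_0/D)^{2j}$. By (15), the expectation over the design satisfies
$$\mathbb E\,\Xi\le\sum_{1\le j\le\ell/2}\Big(\frac{N_0^2\,j^{2K}}{d^Kr^s}\Big)^j\le\sum_{j\ge1}\delta^{2j}\le2\delta^2.$$
So (14) holds with probability at least $7/8$.

*Step 4: the mixing constant.* Suppose $N_0\ge\sqrt\rho\,d^{K/2}$. Since $\rho\le r^s\le d$, this also gives $N_0\ge\rho m_0$.

Let $x_c$ count the values of $a$ among the original draws with a given $c$. The entries of $S$ are nonnegative. On the event $|\Omega|\ge N_0/2$, the second deletion in Step 1 therefore gives
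$$\kappa_A\le\frac{8m_0}{N_0^2}\sup_S\sum_cx_c^\top Sx_c.$$
Apply Lemma 4 to the original uniform draws, with one group for each $c$. Here $p_c^\top Sp_c\le1$ and $\mathbb EV\le2N_0^2/m_0$. The supremum thus has expectation at most $17N_0^2/m_0$.

With probability at least $7/8$ it is at most eight times this value, and then $\kappa_A\le1088$. The same holds for $\kappa_B$. The four events used in the proof hold together with probability at least $1/2$. □

**Remark 4 (From Estimation to Testing).** Consider an estimator with values in $[-\alpha,\alpha]$ that uses at most $N_0/8$ samples. Under $\mathbb P_0$, at least three quarters of $\Omega$ is unseen and carries independent signs. By Hoeffding's inequality, the error exceeds $\alpha^2/2$ with probability tending to one as $N_0\to\infty$.

If the error under $\mathbb P_1$ is at most $\alpha^2/4$, the mean squared residual on fresh samples distinguishes the two laws. For $\varsigma\lesssim\alpha$, an efficient estimator would thus give an efficient test. Theorem 2 is unconditional for low-degree polynomials. Extending it to all efficient tests is the low-degree heuristic, which we do not prove.

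**Remark 5 (Sharpness).** Let $r=d^\eta$ for a fixed $0<\eta\le1/s$. Take $\ell=\log^2d$ and $\delta=1/\log d$, with $d$ large. For $K\ne4$ we have $s>q$, so Theorem 2 applies with bounded $\kappa$ and $N_0=r^{s/2}d^{K/2}/\operatorname{polylog}d$.

If $K\equiv3\pmod4$, then $s=2q$, and this matches Theorem 1(c) up to logarithms. For every other $K\ne4$, the gap is at most a factor $r$, again up to logarithms.

## VII. CONCLUSION

We gave a polynomial-time estimator for bounded tensors of low Tucker rank under an unknown sampling distribution. For $r\le d^{1/(K+1)}$, at fixed noise level and accuracy and up to logarithms, it needs $r^{\lfloor K/4\rfloor+1}d^{K/2}$ samples when the mixing constant is bounded or the tensor is strongly incoherent. In the first case, a low-degree lower bound matches this rank exponent for $K\equiv3\pmod4$.

With neither assumption, our lower and upper exponents are $K/4+O(1)$ and $3K/8+O(1)$. Closing this gap, and improving the case $K=4$, remain open.
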